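# A one-pass (1/2 − ε, 1) algorithm with near-linear memory for team formation under an integer knapsack constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Team formation with costs asks for an integer vector that maximizes $u-v$ within a budget $K$, where $u$ is normalized, monotone and DR-submodular and $v$ is non-negative and linear. The previous one-pass guarantee for this problem is $(0.382-\varepsilon)u(x^*)-v(x^*)$. For arbitrary positive integer weights, we give a deterministic one-pass algorithm whose output respects the budget exactly and has value at least $(1/2-\varepsilon)u(x^*)-v(x^*)$. The coefficient $1/2$ is optimal for memory sublinear in the stream length. For fixed $\varepsilon,\gamma\in(0,1)$, the algorithm uses $O(K\log K)$ words and $O(K^\gamma)$ value queries per element, with very large hidden constants. To compete only with solutions having at most $s$ nonzero coordinates, $O(sK^\gamma)$ words suffice. In the element-store model, we show that for small $\varepsilon$ the dependence on $K$ cannot be removed, even for a constant $s$.

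**Keywords:** DR-submodular function; Linear cost; Knapsack constraint; One-pass algorithm; Bicriteria approximation

## 1. Introduction

An organization that recruits from a large pool sees its candidates one at a time and can keep few of them on file. It must decide whom to engage and for how many units of work. Each unit brings a diminishing benefit, incurs a cost, and uses part of a fixed budget. Tan et al. (2026) model this as

$$\text{maximize } u(x)-v(x)\quad\text{s.t.}\quad x\in\mathbb N^E,\quad x\le b,\quad \omega^Tx\le K. \tag{1}$$

Since the objective can be negative, one seeks an $(\alpha,\beta)$ guarantee, meaning a feasible $x$ with $u(x)-v(x)\ge\alpha u(x^*)-\beta v(x^*)$, where $x^*$ is optimal.

For sets under a matroid constraint, Sviridenko et al. (2017) obtained essentially $(1-1/e,1)$ offline. In one pass under a cardinality constraint, Nikolakaki et al. (2021) and Kazemi et al. (2021) obtained $((3-\sqrt5)/2-\varepsilon,1)$; see also Wang et al. (2022). More generally, Kazemi et al. obtained $\alpha=2\beta/(2\beta+1+\sqrt{4\beta^2+1})-\varepsilon$ and conjectured that their trade-off is the best possible. Feldman et al. (2023) showed that $\alpha>1/2$ requires memory linear in the stream length, even when $v=0$.

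For a knapsack constraint with $v=0$, Huang and Kakimura (2021) obtained $2/5-\varepsilon$. Hajiaghayi et al. (2026) recently reached $1/2-\varepsilon$ by an argument using Ramsey's theorem. Their algorithm allows real weights, and its memory is linear in the largest size of a feasible set. Their knapsack theorems require a non-negative objective, so they do not cover (1).

For (1) itself, the main theorem of Tan et al. (2026) states the coefficient $(3-\sqrt5)/2-\varepsilon$ with memory $O(K\log K/\varepsilon)$. Its proof omits the case of a good element that no longer fits, and this case matters for unequal weights. Take $v=0$, $b\equiv1$, and two elements arriving with weights $1,K$ and additive gains $3,K$. Every density threshold that accepts the second element has already spent part of the budget on the first. We therefore do not rely on that theorem.

This paper makes three contributions.

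1. **Optimal ratio.** For positive integer weights and every $\beta\in(0,1]$, we obtain $(\beta/(1+\beta)-\varepsilon,\beta)$ for (1) in one pass (Theorem 2). The choice $\beta=1$ gives the optimal coefficient $1/2$. For small $\varepsilon$, this also improves the trade-off of Kazemi et al.
2. **Small memory with an exact budget.** Guessing the weights of the heaviest optimal units would take $K^{\mathrm{poly}(1/\varepsilon)}$ parallel runs. We show that $O(K^\gamma)$ runs at a time suffice, for fixed $\varepsilon,\gamma\in(0,1)$. The memory is $O(K\log K)$. It is also $O(sK^\gamma)$ against solutions with at most $s$ nonzero coordinates.
3. **A lower bound.** In the element-store model, coming sufficiently close to $(1/2,1)$ requires $\Omega(\log K)$ stored elements, even for a constant $s$ (Theorem 3).

Several ingredients are borrowed. Thresholding a cost-scaled objective is due to Nikolakaki et al. and Kazemi et al. Branching on the first element that resembles the next optimal element is from Huang et al. (2020). We use the value guessing of Badanidiyuru et al. (2014) and lattice binary search as in Soma and Yoshida (2018). The lower bound adapts the coverage construction of Feldman et al. Hajiaghayi et al. showed, for a different objective, that finely spaced weights can force extra memory.

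## 2. Preliminaries

Let $\chi_e$ be the unit vector of $e\in E$. The function $u$ is monotone, has $u(0)=0$, and is DR-submodular: $u(x+\chi_e)-u(x)$ is non-increasing in $x$. The weights $\omega(e)$ are positive integers, and the integer $K\ge2$ is known.

Elements arrive in adversarial order with their weights, costs and bounds. The algorithm may evaluate $u$ at any $x\le b$ supported on the stored elements and the current one, even if $x$ exceeds the budget. A word holds one element or one number. Constants in $O(\cdot)$ depend only on $\varepsilon$ and $\gamma$.

Fix $\varepsilon,\gamma\in(0,1)$, $\beta\in(0,1]$ and a positive integer $s$. Put
$$c=1+\beta,\qquad f=u-cv,\qquad L=\lceil100/\varepsilon\rceil,\qquad r=3L^4 .$$
Since $u-v=(\beta u+f)/(1+\beta)$,
$$f(x)\ge0\quad\Longrightarrow\quad u(x)-v(x)\ge\frac{\beta}{1+\beta}\bigl(u(x)+f(x)\bigr). \tag{2}$$

Our target against a feasible vector $y$ is $\frac{\beta}{1+\beta}f(y)-\varepsilon u(y)$. Removing from $y$ an element with $f(\chi_e)\le0$ does not lower this target. We discard such elements on arrival, together with those having $b(e)=0$ or $\omega(e)>K$.

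We view each element $e$ as $\min\{b(e),K\}$ consecutive *units*, and identify a set of units with its vector of multiplicities. Every such set satisfies the box constraint, and $u$ is a monotone submodular function of sets of units. Write $\omega(Q)$ for the weight of $Q$, and $u(Q|z)=u(z\cup Q)-u(z)$, and likewise for other set functions. The position of a unit $a$ in the stream is its *time* $t(a)$.

## 3. Maximizing gain minus cost under an exact budget

We first assume that a weight scale $\sigma\in[1/2,K]$ and a value scale $U>0$ are given. Put
$$\xi=\sigma/L^3,\qquad \eta=U/(L^2\sigma),\qquad \zeta=\eta\xi=U/L^5 .$$
A unit is *light* if its weight is at most $\xi$, and *heavy* otherwise. A set $Y$ of units *fits* $(\sigma,U)$ if:

- $u(Y)\le U$, and $Y$ uses at most $s$ distinct elements;
- $Y$ has at most $r$ heavy units;
- the light units of $Y$ weigh at most $3L\sigma$ in total.

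The basic structure is a rooted tree whose nodes carry sets of units. We use the same letter for a node and its set. The tree has a *mesh* $\Delta>0$. The *price* of a heavy unit $a$ and its *grade* at a node $z$ are
$$d(a)=\lceil\omega(a)/\Delta\rceil,\qquad \lambda(a,z)=\min\bigl\{L^5,\ \lfloor \max\{f(a|z),0\}/\zeta\rfloor\bigr\}.$$

**Algorithm 1. Growing one tree**

*Input:* $\sigma,U,s,\Delta$, and a set of enabled prices, which may grow over time.

1. Start with a root carrying $\emptyset$. Each node has *slots*, which see only the units that arrive after the node is created. A slot is filled at most once, and then becomes an edge to a new child.
2. If $u(z)<U$, node $z$ has light slots $k=1,\dots,L^3$. Slot $k$ keeps a block $Q$, initially empty.
   - Add a light unit $a$ to $Q$ if $f(a|z\cup Q)\ge k\eta\,\omega(a)$.
   - Once $u(Q|z)\ge\zeta$, fill the slot with the child $z\cup Q$.
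   - If the slot is unfilled after the last unit of an element, and that element raised $u(Q|z)$ by less than $\zeta/s$, remove its units from $Q$.
3. If the path to $z$ has fewer than $r$ heavy edges, $z$ has a heavy slot $(d,\lambda)$ for each enabled price $d$ and each $\lambda\in\{0,\dots,L^5\}$. The first heavy unit $a$ that the slot sees with this price and grade fills it. The child carries $z\cup\{a\}$ if $\lambda>0$, and $z$ if $\lambda=0$.

The edges of a path use distinct units. Three further facts follow from the rules.

- **(T1)** A block in slot $k$ satisfies $f(Q|z)\ge k\eta\,\omega(Q)$. It therefore weighs less than $\xi$ while the slot is unfilled, and at most $2\xi$ in any case. It uses at most $s+1$ elements.
- **(T2)** A heavy edge $(d,\lambda)$ adds weight at most $d\Delta$ and raises $f$ by at least $\lambda\zeta$. Hence $f\ge0$ at every node. The depth is at most $L^5+r$.
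- **(T3)** Suppose that $z$ exists before a heavy unit $a$ arrives, the path to $z$ has fewer than $r$ heavy edges, and $d(a)$ is enabled. Then the edge $(d(a),\lambda(a,z))$ out of $z$ exists once $a$ has been processed.

A game separates the light units from the heavy ones. Let $O=(o_1,\dots,o_q)$, with $q\le r$, be heavy units in arrival order. A *schedule* gives each $o_j$ a service time at least $t(o_j)$. Service times are distinct, and each is the time of some heavy unit.

A token starts at the root, and the service times are taken in increasing order. At the service time $t$ of $o_j$, two things happen.

1. The *opponent* moves the token down any number of light edges that existed before $t$, reaching a node $z$.
2. The *player* moves it along a heavy edge of grade $\lambda(o_j,z)$ that exists once the unit at time $t$ has been processed, and pays the price of that edge. The player loses if there is no such edge, or if $z$ did not exist before $t(o_j)$.

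We say that $O$ *can be served at price $D$* if, for some schedule, the player has a strategy that never loses and pays at most $D$ in total.

**Lemma 1:** Let $Y$ fit $(\sigma,U)$, and suppose that its sequence $O$ of heavy units can be served at price $D$. Then the final tree has a node $x$ with
$$\omega(x)\le D\Delta+\omega(Y\setminus O)+\sigma/4,\qquad u(x)+f(x)\ge f(Y)-31U/L .$$

**Proof:** We play the player's strategy against the following opponent. Let $A$ be the total weight of the light edges traversed so far. Let $P$ be the weight of the light units of $Y$ processed so far. At the token's node the opponent *watches* the light slot
$$k=\max\{1,\lfloor A/\xi\rfloor-\lfloor P/\xi\rfloor\}.$$
Whenever the watched slot is filled, the token moves through it at once. A light unit of $Y$ is added to $P$ immediately after it is processed, except that if it fills the watched slot, that one move comes first. The opponent continues to the end of the stream, but stops for good if the token reaches a node with $u\ge U$. Let $x$ be the token's final node.

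Let $G$ be the sum of $k\eta\,\omega(Q)$ over the traversed light edges. Let $C$ be the sum of $k\eta\,\omega(o)$ over the units counted in $P$, where $k$ is the index watched when $o$ arrived. Put $\Psi(t)=\eta\max\{t,0\}^2/(2\xi)$.

The watched index satisfies $|k\eta-\Psi'(A-P)|\le\eta$. During the corresponding increase of $A$ or $P$, the difference $A-P$ stays within $2\xi$ of the value that determined $k$. So $\Psi'$ stays within $3\eta$ of $k\eta$. Summing over all increases gives
$$G-C\ge\Psi(A-P)-3\eta(A+P). \tag{3}$$

We claim that $A-P\le\sigma/4$ throughout. While this holds, we have $k\le L^3$ and $3\eta(A+P)\le21U/L$. Before a light move from $z$ we have $G\le f(z)<U$, so (3) gives $\Psi(A-P)<2U$. As $\Psi(t)=\frac{LU}{2}(t/\sigma)^2$ for $t\ge0$, it follows that $A-P<2\sigma/\sqrt L\le\sigma/5$. The move adds at most $2\xi\le\sigma/20$, which proves the claim. The weight bound now follows from (T2).

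If the opponent stops, then $u(x)\ge U\ge f(Y)$ and we are done. Otherwise, every light unit of $Y$ is offered to an unfilled watched slot.

Record the current block of the watched slot just before each change of $\lfloor P/\xi\rfloor$, just before each heavy move, and at the end. This gives at most $2r+1$ blocks, each with marginal gain less than $\zeta$ over $x$.

Also record each batch of units of an element used by $Y$ that is removed from the watched slot. There are at most $s$ such batches. Each has marginal gain less than $\zeta/s$ over the union of $x$ and the recorded blocks. The union $W$ of everything recorded therefore satisfies
$$u(W|x)\le(2r+2)\zeta\le7U/L .$$

A light unit $o\in Y\setminus(x\cup W)$ was rejected against a set $z\cup Q\subseteq x\cup W$. Hence
$$u(o|x\cup W)\le cv(o)+k\eta\,\omega(o).$$
A heavy unit $o\in Y$ was served at a node $z\subseteq x$ by an edge that raised $f$ by some $g_o\ge\lambda(o,z)\zeta$. Since $f(o|z)\le U$,
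$$u(o|x\cup W)\le cv(o)+g_o+\zeta .$$
Summing, and using $r\zeta=3U/L$, we get
$$u(Y)\le u(x)+cv(Y)+C+\sum_{o\in O}g_o+10U/L .$$
Finally, $C\le G+21U/L$ by (3), and $G+\sum_o g_o\le f(x)$. ∎

It remains to serve $O$ with almost no excess weight. A single tree with a fine mesh and all prices enabled would be too large. We therefore refine the weights one digit at a time, and only for sequences that cannot yet be served at a discount.

Let $B\ge4$ be an integer, to be fixed after Lemma 2. Put $\Delta_l=B^l\sigma/(2r)$ and $d_l(a)=\lceil\omega(a)/\Delta_l\rceil$, so that $d_l=\lceil d_{l-1}/B\rceil$. Let $H$ be the least $l\ge1$ with $\Delta_l\ge K$. The *level-$l$ address* of $(o_1,\dots,o_q)$ is $(d_l(o_1),\dots,d_l(o_q))$.

For $l=1,\dots,H$ we keep a set $\mathcal X_l$ of *open* addresses of length at most $r$. It is closed under prefixes and always contains the empty address. Each $X\in\mathcal X_l$ owns a tree $T_X$ of mesh $\Delta_{l-1}$. A price $d$ is enabled in $T_X$ if $\lceil d/B\rceil$ is an entry of $X$.

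When $X$ is opened, it copies the data of its longest proper prefix. We may thus regard $T_X$ as having run from the start of the stream. In that run, the prices belonging to $X_j$ are enabled from the time $\theta_j$ at which $(X_1,\dots,X_j)$ was last opened. Slots evolve independently of one another, which gives one more fact.

- **(T4)** The tree of a prefix of $X$ is a subtree of $T_X$ with the same creation times. It contains every light edge of $T_X$ out of its nodes. So any strategy for the player in it also works in $T_X$.

A *candidate* of $X\in\mathcal X_l$ is a sequence $(o_1,\dots,o_q)$ of heavy units in arrival order, with $q\le|X|$, $d_l(o_j)=X_j$ and $t(o_j)\ge\theta_j$. By (T3), each member can always be served at its own time and its own price.

Let $t\ge t(o_q)$ be the time of a heavy unit. A nonempty candidate is *settled at $t$* if it can be served in $T_X$ at price $\sum_jd_{l-1}(o_j)-r$ with a schedule of the following form:

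- if $t=t(o_q)$, every member is served at its own time;
- if $t>t(o_q)$, one member is served at $t$ and the others at their own times.

A candidate is *pending* if no prefix $(o_1,\dots,o_j)$, $1\le j\le q$, has so far been settled at a time before $t(o_{j+1})$. Here $t(o_{q+1})=\infty$.

Pending candidates can be tracked without storing their units. Number the nodes of $T_X$ in order of creation. The *trace* of a unit consists of its price, its grades at the nodes that existed before it, and the number of nodes just after it was processed. Whether a candidate is settled at the current time is a finite game, determined by the traces of its members and of the current unit, together with the numbered tree.

So $X$ stores the set of trace sequences of its pending candidates. When a heavy unit arrives, $X$ extends the old entries by this unit wherever the next address entry matches. It then keeps those old and extended entries that are not settled at the current time. Both this list and the number of nodes of $T_X$ are bounded in terms of $L$ and $B$.

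**Algorithm 2. Refining the pending addresses**

*Input:* $\sigma,U,s,K$.

1. Let $\mathcal X_H$ consist permanently of the all-ones addresses of lengths $0,\dots,r$. Initially, every other $\mathcal X_l$ contains only the empty address.
2. Pass each light unit to all trees.
3. For each heavy unit, and for $l=H,H-1,\dots,1$:
   - Pass the unit to the trees of $\mathcal X_l$ and update their lists.
   - If $l>1$, let $\mathcal X_{l-1}$ consist of all prefixes of the level-$(l-1)$ addresses of pending candidates of members of $\mathcal X_l$. Open its new addresses in order of length, and erase those that have left it.

**Lemma 2:** There is a constant $\Gamma$, depending only on $L$, such that at all times the pending candidates of any $X\in\mathcal X_l$ have at most $(\log_2B)^\Gamma$ distinct level-$(l-1)$ addresses.

**Proof:** Let $N_0$ be the largest size of a tree of depth $L^5+r$ and out-degree $L^3+r(L^5+1)$. Put
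$$F=(L^5+2)^{rN_0}+2,\qquad J=(28r^2)^r\lceil\log_2B\rceil,\qquad n=\bigl((2J)^F+1\bigr)^r .$$
It suffices to show that at most $n^r$ addresses of each length $p\le r$ occur. Suppose that more occur. Their prefix tree then has a vertex with at least $n$ children. So, for some $i$, there are $n$ pending candidates that agree in their first $i-1$ prices and have distinct $i$-th prices.

*Step 1: separating the times.* For $i\le q\le p+1$, let $n_q$ be the largest number of these candidates whose intervals $[t(o_i),t(o_q)]$ share a point. Then $n_i=1$ and $n_{p+1}=n$, so $n_{q+1}\ge n^{1/r}n_q$ for some $q\le p$.

Take $n_{q+1}$ candidates whose intervals $[t(o_i),t(o_{q+1})]$ contain a common time $t^*$. Call $[t(o_i),t(o_q)]$ the *window* of a candidate. No point lies in more than $n_q$ windows, so the windows split into $n_q$ families of disjoint intervals. One family has at least $n^{1/r}$ members, and all but the last of them end before $t^*$.

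Drop that last member, order the rest by their windows, and truncate them to length $q$. We obtain at least $(2J)^F$ sequences. Each untruncated candidate is pending and has $t(o_{q+1})\ge t^*$. Therefore none of the truncated sequences is settled before $t^*$.

*Step 2: separating the prices.* The price vectors are distinct integer points at distances less than $B$ in the maximum norm $\|\cdot\|$. We extract a subsequence $O^1,\dots,O^F$ whose price vectors satisfy
$$\|d^{m'}-d^1\|\ge7r^2\|d^m-d^1\|\qquad(m<m'). \tag{4}$$

To do so, consider the last point. For each integer $a\ge0$, the points at a distance in $[2^a,2^{a+1})$ from it split into at most $(28r^2)^r$ classes of diameter at most $2^a/(7r^2)$. There are at most $J$ classes in all, so one contains at least a $1/(2J)$ fraction of the points. Recursively choose $F-1$ points in that class, and append the last point.

*Step 3: a small common subtree.* Fix a node $z$ whose path has fewer than $r$ heavy edges, a position $j\le q$ and a grade $\lambda$. Among the units $o^1_j,\dots,o^F_j$ that arrive after $z$ is created and have grade $\lambda$ at $z$, take the earliest, if there is one. By (T3), the edge out of $z$ with this unit's price and grade $\lambda$ exists once the unit has been processed. Call it the *preferred edge* for $(z,j,\lambda)$.

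Let $S$ be the set of nodes reachable from the root by light edges and preferred edges. Then $|S|\le N_0$, a bound independent of $B$.

The *signature* of $O^m$ lists, for each $j\le q$ and $z\in S$, the grade $\lambda(o^m_j,z)$ if $z$ existed before $o^m_j$, and a blank otherwise. There are at most $F-2$ signatures. So two indices $2\le m<m'\le F$ have the same signature. Put $\rho=\|d^m-d^1\|\ge1$.

Suppose that $o^m_j$ or $o^{m'}_j$ is served at its own time from a node of $S$. Then the preferred edge is available, and
$$\text{its price is at most } d^1_j+\rho. \tag{5}$$
For $j<i$, this holds because all prices in position $j$ agree. For $j\ge i$, equality of the signatures and the order of the windows show that the unit defining the edge has index at most $m$. Then (4) gives (5).

*Step 4: one of the two sequences is settled.*

Case 1: $d^{m'}_j\le d^1_j-3r\rho$ for some $j$. Then $j\ge i$, so the time $t=t(o^{m'}_j)$ lies after the window of $O^m$ and before $t^*$. Postpone $o^m_j$ to time $t$, and serve the other members of $O^m$ by preferred edges.

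At time $t$ the token is at a node $z\in S$ that existed before $t$. Since the signatures agree, $z$ also existed before $o^m_j$, and $\lambda(o^m_j,z)=\lambda(o^{m'}_j,z)$. By (T3), we can serve $o^m_j$ at price $d^{m'}_j$. The total price is at most
$$\sum_kd^1_k+r\rho-3r\rho\le\sum_kd^m_k-r .$$
Thus $O^m$ is settled before $t^*$.

Case 2: there is no such $j$. By (4), some coordinate of $d^{m'}-d^1$ is at least $7r^2\rho$. Hence $\sum_kd^{m'}_k\ge\sum_kd^1_k+4r^2\rho$. By (5), preferred edges serve $O^{m'}$ at price at most
$$\sum_kd^1_k+r\rho\le\sum_kd^{m'}_k-r .$$
Thus $O^{m'}$ is settled at $t(o^{m'}_q)<t^*$.

Both cases contradict Step 1. ∎

We now fix $B\ge4$ so that $(r+1)(\log_2B)^\Gamma\le B^\gamma$.

**Theorem 1:** Algorithm 2 keeps $O((K/\sigma)^\gamma)$ trees, each with $O(1)$ nodes. For every $Y$ that fits $(\sigma,U)$, one of the final trees has a node $x$ with
$$\omega(x)\le\omega(Y)+\sigma,\qquad f(x)\ge0,\qquad u(x)+f(x)\ge f(Y)-31U/L .$$

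**Proof:** Lemma 2 gives $|\mathcal X_{l-1}|\le B^\gamma|\mathcal X_l|$. Also $|\mathcal X_H|=r+1$ and $B^{H-1}\le2rK/\sigma$. This bounds the number of trees.

Let $O=(o_1,\dots,o_q)$ be the heavy units of $Y$. Say that level $l$ *follows* $O$ if, for each $j$, the level-$l$ address of $(o_1,\dots,o_j)$ is open from time $t(o_j)$ to the end. Level $H$ follows $O$. Let $l$ be the lowest level that does, and let $X$ be the level-$l$ address of $O$. Then $O$ is a candidate of $X$.

If $l=1$, serve every unit at its own time and price. The total price $D$ satisfies $D\Delta_0\le\omega(O)+r\Delta_0=\omega(O)+\sigma/2$.

Let $l>1$, and suppose that $O$ is pending at the end. By (T4), each prefix $(o_1,\dots,o_j)$ is then a pending candidate of $(X_1,\dots,X_j)$ throughout $[t(o_j),t(o_{j+1}))$. Its level-$(l-1)$ address and all prefixes of that address are open during this period. So level $l-1$ follows $O$, a contradiction.

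Hence some prefix of $O$ is settled before the next member arrives. Use the settling strategy for that prefix, and serve the remaining units at their own times and prices. The total price is at most $D=\sum_jd_{l-1}(o_j)-r$, and $D\Delta_{l-1}\le\omega(O)$.

In both cases, Lemma 1 applied to $T_X$ gives the required node. ∎

The scales $\sigma$ and $U$ are not known in advance. Algorithm 3 tries all relevant values.

**Algorithm 3. One-pass algorithm for Problem (1)**

*Input:* $K,s,\beta,\varepsilon,\gamma$.

1. When an element arrives and is not discarded, update $M$, the largest value $u(\chi_e)$ among such elements so far. Keep an element attaining $M$.
2. Maintain a copy of Algorithm 2 for each pair of powers of two $\sigma\in[1/2,K]$ and $U\in[M,4L^2\sigma M]$. Start a copy when its pair enters this range, and erase it when the pair leaves.
3. Pass the element to every copy. Where its units are heavy, pass at most $r$ of them.
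4. Return the feasible vector with the largest $u-v$ among $0$, the kept singleton and all nodes.

**Theorem 2:** Let the weights be positive integers. Algorithm 3 is deterministic, makes one pass, and returns a feasible $x$ such that
$$u(x)-v(x)\ge\Bigl(\frac{\beta}{1+\beta}-\varepsilon\Bigr)u(y)-\beta v(y)$$
for every feasible $y$ with at most $s$ nonzero coordinates. It uses $O(\min\{sK^\gamma,\ K\log K\})$ words and $O(K^\gamma)$ value queries per element. In particular, $s=K$ and $\beta=1$ give
$$u(x)-v(x)\ge\Bigl(\frac12-\varepsilon\Bigr)u(x^*)-v(x^*).$$

**Proof:** We may assume that $y$ is nonzero and uses no discarded element. Let $M$ have its final value. If $u(y)\le M$, the kept singleton suffices by (2). Otherwise, take the power of two $U$ with $u(y)\le U<2u(y)$.

Let $w_1\ge w_2\ge\cdots$ be the weights of the units of $y$, and put $R=\sum_{i\ge L}w_i$. Take the power of two $\sigma$ with
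$$\sigma\le\max\{R/L,\,1/2\}<2\sigma .$$
Then $y$ has at most $L+R\le4L\sigma$ units, so $M<U<8L\sigma M$. The copy for $(\sigma,U)$ is therefore started and never erased. Each unit that arrived before it started has gain less than $U/(4L^2\sigma)$. Such units of $y$ have total gain at most $U/L$.

Split the units of $y$ into $L$ groups by their index modulo $L$. Each group weighs at least $w_L+w_{2L}+\cdots\ge R/L$. By submodularity, removing one suitable group lowers $u$ by at most $u(y)/L$. Remove that group and the units that arrived before the copy started. The remaining set $Y$ satisfies
$$\omega(Y)\le K-R/L,\qquad f(Y)\ge f(y)-2U/L .$$
It has at most $L+R/\xi\le r$ heavy units, and its light units weigh at most $L\xi+R\le3L\sigma$. So $Y$ fits $(\sigma,U)$. Units of one element are interchangeable, so we may assume that all units of $Y$ are passed to this copy.

Theorem 1 gives a node $x$ of weight at most $K-R/L+\sigma\le K+1/2$. The weights are integers, so $x$ is feasible. By (2),
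$$u(x)-v(x)\ge\frac{\beta}{1+\beta}\Bigl(f(y)-\frac{33U}{L}\Bigr)\ge\frac{\beta}{1+\beta}f(y)-\varepsilon u(y),$$
which is the stated bound.

For each $\sigma$ there are $O(\log(4\sigma))$ copies. By (T1), each tree takes $O(\min\{s,\sigma\})$ words. The total memory is
$$O\Bigl(\sum_\sigma(K/\sigma)^\gamma\min\{s,\sigma\}\log(4\sigma)\Bigr)=O\bigl(\min\{sK^\gamma,\ K\log K\}\bigr).$$

A heavy element needs $O(1)$ queries per tree. For a light element, process the slots from the root downward, giving each new child the units that remain. By diminishing returns, a slot accepts an initial segment of the units it sees, of length at most $2\xi$. Two binary searches find where acceptance ends and where the slot fills. The number of queries per element is thus $O(\sum_\sigma(K/\sigma)^\gamma\log^2(4\sigma))=O(K^\gamma)$. ∎

The coefficient $1/2$ cannot be raised. Feldman et al. (2023, Theorems 1.3 and 1.4) prove the following for every $\delta>0$ and all sufficiently large $k$. A one-pass $(1/2+\delta)$-approximation for monotone submodular maximization under cardinality $k$ needs $\Omega(\delta n/k^3)$ bits on streams of length $n$. That problem is the case $v=0$, $b\equiv\omega\equiv1$, $K=k$ of (1).

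## 4. A memory lower bound in terms of the budget

We use the element-store model of Huang et al. (2020). The algorithm has unlimited computation and side memory. It can query and output only stored elements and the current one, and a dropped element is lost. Algorithm 3 works in this model. Notation introduced in this section is local to it.

**Theorem 3:** There are constants $\varepsilon_0>0$ and $s_0$ such that the following holds for infinitely many $K$. Suppose that a possibly randomized one-pass element-store algorithm returns a feasible $x$ with
$$\mathbb E[u(x)-v(x)]\ge(1/2-\varepsilon_0)u(y)-v(y)$$
for every feasible $y$ with at most $s_0$ nonzero coordinates. Then it stores $\Omega(\log K)$ elements in the worst case.

**Proof:** Put $\mu=10^{-4}$, $\kappa=16\mu^2$, $\rho=1-\kappa$, $\theta=1-\mu$ and $M=7/\kappa$. Let $p$ be a large integer constant; $o(1)$ refers to $p\to\infty$. For $N\ge1$, put
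$$W=2^{N+2},\qquad w_m=W+2^{N-m},\qquad K=5pW+p-1 .$$

*The stream.* Take $b\equiv1$, and choose $j\in\{1,\dots,N\}$ uniformly. The stream consists of groups of $(p+2)N$ elements each, in this order:

- clusters $m=1,\dots,N$, each made of two groups, with weight $pw_m$ and cost $0$;
- one group of *blockers*, with weight $p(5W-2w_j)$ and cost $0$;
- final groups $i=p,p-1,\dots,2$, with weight $1$ and cost $M\frac{i(i+1)}{2p^2}\ln\frac{i}{i-1}$.

Choose one uniformly random *hidden* element in each group of cluster $j$, in the blocker group, and in each final group. All other elements are *decoys*. The set $y$ of hidden elements has size $s_0=p+2$ and weight $K$. Let $O$ consist of its first three elements.

*The function.* Consider a set $X$ of cluster elements and blockers. Let it have $n$ cluster decoys, of which $n_0$ lie in clusters $1,\dots,j$, and $n'$ blocker decoys. Let it have $a$ hidden cluster elements and $a'$ hidden blockers. Define
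$$\phi(X)=\sum_{i=0}^{n-1}\rho^i(1+\theta^i)+a\rho^n(1+\theta^{n_0})+5\sum_{i=0}^{n'+a'-1}\rho^i .$$

With respect to cluster decoys, the first term has first differences at least $\rho^n$ and second differences at most $-\kappa\rho^n$. For the second term, the corresponding bounds are $-8\mu\rho^n$ and $16\mu^2\rho^n$. The marginals of hidden elements and of blockers are positive and non-increasing. Hence $\phi$ is monotone and submodular. Also $\phi\le M+9$ and $\phi(O)=9$.

Next, put
$$\psi(X)=M+9-\phi(O|X)=M+9-(2-a)\rho^n(1+\theta^{n_0})-5(1-a')\rho^{n'} .$$
This is a constant minus a non-negative combination of products $\prod_{e\in X}\pi_e$ with $\pi_e\in[0,1]$. So $\psi$ is monotone and submodular. The difference $\psi(X)-\phi(X)=M-\phi(X|O)$ is non-negative and non-increasing.

For the final groups, take points $1,\dots,p$. A decoy of group $i$ covers each of $1,\dots,i$ independently with probability $1/i$. The hidden element of group $i$ covers point $i$. Let $q(Z)$ be the expected fraction of points covered by a set $Z$, and define
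$$u(X\cup Z)=(1-q(Z))\,\phi(X)+q(Z)\,\psi(X).$$
This function is normalized. It is monotone and submodular in each of $X$ and $Z$. Its mixed second differences are non-positive because $\psi-\phi$ is non-increasing. So $u$ is monotone and submodular. Moreover, $u\le M+9$ and
$$u(y)/2-v(y)=M/4+9/2+o(1). \tag{6}$$

*Sets of decoys.* Let $X\cup Z$ be a feasible set of decoys that avoids cluster $j$. It has at most one blocker. Without a blocker it has at most four cluster elements, and with one it has at most two.

Suppose that it has a blocker and two cluster elements. Both then come from clusters after $j$, since $w_m+w_{m'}>2w_j$ whenever $m<j$. In this case $\phi(X)\le9-\mu$ and $\phi(O|X)\ge9-13\kappa$. In every other case, $\phi(X)\le8$ and $\phi(O|X)\ge9(1-2\mu)^4$. So we always have $\phi(X)\le9$ and
$$\phi(O|X)-\phi(X)\ge\mu-13\kappa. \tag{7}$$

Let $e^{-z_k}$ be the probability that $Z$ leaves point $k$ uncovered. The costs were chosen so that $v(Z)=\frac Mp\sum_k\frac kpz_k$. Put $\lambda=1-\phi(X|O)/M$, which lies in $[1-9/M,1]$. For all $z$ and all $t>0$,
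$$\lambda(1-e^{-z})-tz\le\lambda-t-t\ln(\lambda/t).$$
Averaging this over $t=k/p$ gives
$$\begin{aligned}u(X\cup Z)-v(Z)&\le\phi(X)+M\bigl(\lambda-\tfrac34-\tfrac12\ln\lambda\bigr)+o(1)\\&\le M/4+\phi(X)-\tfrac12\phi(X|O)+12\kappa+o(1).\end{aligned}$$
Now $\phi(X|O)=\phi(X)+\phi(O|X)-9$. By (6) and (7), the last bound is at most $u(y)/2-v(y)-\mu/3$ once $p$ is large. Fix such a $p$.

*What the algorithm keeps.* Suppose that the algorithm stores at most $\varepsilon_0N$ elements, and fix its random bits. Compare its run with a reference run that has the same $j$ but treats every element as a decoy.

Over any set of decoys from its own and earlier groups, a hidden element has the same marginal as a fresh decoy of its group. In cluster $j$ this holds because $n=n_0$, and for blockers it is immediate. In final group $i$ it holds because points $1,\dots,i$ are equally likely to be uncovered.

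The two runs therefore agree unless the reference run holds a hidden position at the end of that position's group. By a union bound over the $p+2$ groups, this has probability at most $\varepsilon_0$. Up to the end of the last cluster, the reference run does not depend on $j$. So it then holds an element of cluster $j$ with probability at most $\varepsilon_0$.

Outside these two events, the output is a set of decoys that avoids cluster $j$. Hence
$$\mathbb E[u(x)-v(x)]\le u(y)/2-v(y)-\mu/3+2\varepsilon_0(M+9).$$
For $\varepsilon_0=\mu/(12(M+9))$, this contradicts the assumed guarantee. Since $N\ge\log_2K-\log_2(21p)$, the theorem follows. ∎

## 5. Conclusions

With positive integer weights, a linear cost and an exact knapsack constraint can be handled together at the optimal one-pass coefficient $1/2-\varepsilon$. For fixed $\varepsilon$, the memory remains $O(K\log K)$. Light units are handled by a threshold that rises when the solution outweighs the comparison set. Heavy units are handled by an exchange argument, which leaves few weight patterns in need of refinement.

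## 6. Research limitations and future work

The constants from Lemma 2 are far too large for practice, so we report no experiments. Our $O(K^\gamma)$ queries per element exceed the polylogarithmic number stated by Tan et al. (2026). We need integer weights, whereas for $v=0$ Hajiaghayi et al. (2026) allow real weights and use memory independent of $K$. We claim optimality only for the coefficient $1/2$. For constant $s$, the gap between $\Omega(\log K)$ and $O(K^\gamma)$ stored elements remains open.
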